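# Adaptive Estimation of Complier Expected Shortfall Treatment Effects with a Known Covariate Distribution: A Four-Thirds Moment Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complier expected shortfall treatment effect (CRESTE) describes how a treatment changes one tail of the outcome distribution among compliers. Wei, Tan and He estimate it at the root-$n$ rate when all observed outcomes are bounded and the instrument propensity score is very smooth. In this article, we determine how far these two conditions can be weakened, and what it costs not to know how far they fail. We work in their linear model, with continuous covariates of known density and under overlap and local density conditions. Complier outcomes have $k>1$ moments, non-complier outcomes have $a\in[0,k]$ moments, and the propensity score has Hölder smoothness $p$. We find the minimax rate for every $(k,a,p)$ and characterize all polynomial rates that one estimator can attain simultaneously. A single estimator is minimax up to logarithms on all classes with $a\ge a_0$ if and only if $a_0\ge 4/3$. With unrestricted non-compliers and $k\ge2$, the largest fraction of the minimax exponent that can be guaranteed on every class is one half.

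## 1 Introduction

Many interventions are judged by their effect on the subjects with the worst outcomes. The expected shortfall, which averages an outcome below a given quantile, is a natural measure for this purpose. When treatment is self-selected and a binary instrument is available, distributional effects are identified for the compliers (Abadie, Angrist and Imbens, 2002; Abadie, 2003).

Several estimators of expected shortfall effects are available. Barendse (2020) introduced a two-step regression estimator with an orthogonal score, and He, Tan and Zhou (2022) made it robust to heavy tails. Bartl and Eckstein (2024) obtained optimal bounds without covariates, allowing corrupted data. For compliers, Chen and Yen (2021) used a parametric model for the instrument. Wei, Tan and He (2023), hereafter WTH, proposed a two-step CRESTE estimator with nonparametric weights, and emphasized that it needs no model for the non-compliers or for the instrument.

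The theory in WTH does restrict both. Their Condition (C2) bounds the complier outcomes. Their Condition (C5)(a) keeps the probability of being a complier, given outcome, treatment and covariates, away from zero. Together these bound the non-complier outcomes as well. Their Condition (C8) requires more than $m+2$ derivatives of the instrument propensity score when there are $m$ continuous covariates. In a job training study, however, the people who refuse training may have more extreme earnings than the compliers. The analyst also knows neither the tail behavior of the latent complier group nor the smoothness of the propensity score.

Each of these two uncertainties has been studied in other settings. For bounded outcomes, Robins et al. (2008, 2009) found the rates for treatment effect functionals under low smoothness. Liu et al. (2021) showed that not knowing the smoothness costs only a logarithmic factor. Heavy-tailed inverse weights are studied by Khan and Tamer (2010), and jointly with smoothness conditions by Dorn (2025). Ma et al. (2026) proved that confidence intervals in a missing data model cannot adapt to tail conditions. For linear functionals in Gaussian white noise, Cai and Low (2005) showed that adaptation is governed by the separation between pairs of classes and can have a polynomial cost. We are not aware of a published result on joint adaptation to complier tails and instrument smoothness.

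In this article, we solve this problem for a known covariate density, under the regularity conditions of Section 4. The two uncertainties interact. A small oscillation of the propensity score, aligned with the places where non-compliers have extreme outcomes, imitates a heavy complier tail. An estimator must either believe such a tail or discard it, and each choice is wrong on one class. We compute the resulting loss exactly at the level of exponents. It can occur whenever non-complier outcomes are only required to have fewer than $4/3$ moments, and never otherwise, whatever the number of covariates.

## 2 Preliminaries on Potential Outcomes and Complier Expected Shortfall

### 2.1 The Potential Outcomes Framework

We observe independent copies of $(Y,D,V,X)$, where $D$ is a binary treatment and $V$ is a binary instrument. The covariates are $X=(1,X_c^\top)^\top$ with $X_c\in[0,1]^m$, $m\ge1$, and we regard functions of $X$ as functions on $[0,1]^m$. Let $D_v$ and $Y_d$ be the potential treatments and outcomes, so that $D=D_V$ and $Y=Y_D$. This notation incorporates the exclusion restriction. Write $\mathcal C=\{D_1>D_0\}$ for the event of being a complier, and let $\pi(X)=\Pr(V=1\mid X)$.

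**Assumption 1.** Given $X$, the instrument $V$ is independent of $(Y_0,Y_1,D_0,D_1)$. Moreover, $D_1\ge D_0$ almost surely.

### 2.2 Complier Expected Shortfall Regression

Fix $\alpha\in(0,1)$. Let $Q_\alpha$ denote the $\alpha$th quantile and $S_\alpha=\alpha^{-1}\int_0^\alpha Q_u\,du$ the expected shortfall. Put $Z=(D,X^\top)^\top$ and $Z_d=(d,X^\top)^\top$. The model of WTH is

$$Q_\alpha(Y_d\mid X,\mathcal C)=Z_d^\top\beta^*,\qquad S_\alpha(Y_d\mid X,\mathcal C)=Z_d^\top\gamma^*,\qquad d=0,1. \tag{2.1}$$

The first coordinate $\gamma_1^*$ is the CRESTE, and $\beta_1^*$ is the complier quantile treatment effect. We use the score of Barendse (2020),

$$g(y,z;\gamma,\beta)=z^\top(\gamma-\beta)+\alpha^{-1}(z^\top\beta-y)_+ .$$

## 3 The Proposed Method

### 3.1 Model Assumptions and Rate Exponents

Fix a known constant $M\ge\max\{4,\,2/\alpha,\,1/(1-\alpha)\}$ and a known density $f_X$ for $X_c$. An *index* is a triple $\lambda=(k,a,p)$ with $k>1$, $0\le a\le k$ and $p>0$.

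**Assumption 2.**

- (B1) $E(|Y_d|^k\mid X,\mathcal C)\le M$ for $d=0,1$.
- (B2) $E\{|Y|^aI(\mathcal C^c)\}\le M$.
- (B3) The derivatives of $\pi$ of orders $0,\dots,\lceil p\rceil-1$ are bounded by $M$. Those of the highest order are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $M$.

When $a=0$, non-complier outcomes are unrestricted. At the other extreme, (B1) and Condition (C5)(a) of WTH give (B2) with $a=k$, up to the value of the constant.

Let $\theta=p/(2p+m)$, and define

$$\rho(k,a,p)=\min\left\{\frac12,\ \ 2\theta,\ \ \frac{k-1}{2k-a},\ \ \frac{2\theta(k-1)}{k-a+a\theta}\right\}. \tag{3.1}$$

For $a>k$ we set $\rho(k,a,p)=\rho(k,k,p)$. For $a\le k$, we also write $\rho=\min\{\rho_0(p),(k-1)\tau\}$, where

$$\rho_0(p)=\min\{1/2,\,2\theta\},\qquad \tau=\min\left\{\frac1{2k-a},\ \frac{2\theta}{k-a+a\theta}\right\}.$$

### 3.2 Estimation Procedure

Let $w(X)=\pi(X)\{1-\pi(X)\}\Pr(\mathcal C\mid X)$, and define the complier average

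$$L(h)=E\Big[w(X)\sum_{d=0}^1E\{h(Y_d,Z_d)\mid X,\mathcal C\}\Big].$$

By Proposition 1 in the Appendix, every bounded $h$ satisfies

$$L(h)=E\big[(2D-1)\{V-\pi(X)\}\,h(Y,Z)\big]. \tag{3.2}$$

Call $\sigma$ *dyadic* if $\sigma\in\{1,1/2,1/4,\dots\}$. Partition $[0,1]^m$ into cubes of side $\sigma$. Let $\Pi_\sigma$ be the orthogonal projection in $L^2(dx)$ onto functions that are polynomials of degree at most $m$ on each cube, and let $K_\sigma$ be its kernel. Given two independent subsamples of size $N$, one of them marked by primes, and a dyadic-valued function $\sigma(y)$, put

$$\hat\pi_\sigma(x)=\frac1N\sum_{i=1}^N\frac{K_\sigma(x,X_i')V_i'}{f_X(X_i')},\qquad 
\hat L(h)=\frac1N\sum_{i=1}^N(2D_i-1)\{V_i-\hat\pi_{\sigma(Y_i)}(X_i)\}h(Y_i,Z_i). \tag{3.3}$$

For tuning values $(k,a,p)$, first replace $p$ by $\min(p,m/2)$ and $a$ by $\min(a,k)$. This leaves $\rho$ unchanged by Proposition 4. Let $\mathbb B$ be the Euclidean ball of radius $M$ about the origin, and set

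$$T=n^\tau,\qquad \varepsilon=n^{-\rho},\qquad U(y)=\max\{1,\min(|y|,T)\}.$$

**Step 1.** Let $H=\lceil\log^2n\rceil$ and $\beta^{(0)}=0$. For $i=1,\dots,H$, let $\beta^{(i)}$ be the projection onto $\mathbb B$ of

$$\beta^{(i-1)}-\eta_0\,\hat L\big[Z\{I(Y\le Z^\top\beta^{(i-1)})-\alpha\}\big].$$

The step size $\eta_0$ is given in Proposition 2. Iteration $i$ uses fresh subsamples of size $N_i=\lfloor n/\{8(H+1-i)^2\}\rfloor$ and the largest constant dyadic bandwidth with $\sigma^p\le N_i^{-2\theta}$. Set $\hat\beta=\beta^{(H)}$. This step uses fewer than $n/2$ observations.

**Step 2.** Let $\sigma(y)$ be the largest dyadic number with $\sigma(y)^p\le\varepsilon\,U(y)^{a-1}$. Form $\hat L$ from two fresh subsamples of size $\lfloor n/4\rfloor$.

**Step 3.** Let $\hat\gamma_{k,a,p}$ minimize $\big\|\hat L\{Zg(\max(Y,-T),Z;\gamma,\hat\beta)\}\big\|$ over $\gamma\in\mathbb B$.

Now suppose that the index is only known to lie in a set $\Lambda$, and that we aim for the rate $n^{-e(\lambda)}$ at each $\lambda\in\Lambda$. For simpler notation, take two samples of size $n$.

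**Step 4.** On the first sample, let $\hat W(a)$ be the average of $\min\{\max(1,|Y_i|)^a,n\}$. Let $\hat a$ be the largest $a\in[0,2]$ with $\hat W(a)\le\log n$.

**Step 5.** For each positive multiple $t$ of $1/\log n$ with $t\le1/2$, let

$$\Lambda_t=\{\lambda=(k,a,p)\in\Lambda:\ \min(a,2)\le\hat a,\ e(\lambda)\ge t\}.$$

If $\Lambda_t$ is nonempty, let $k_t$ and $p_t$ be the infima of $k$ and $p$ over it. Compute $\hat\gamma_{k_t,\hat a,p_t}$ on the second sample, and let $\mathbb B_t$ be the ball of radius $n^{-t}\log^2n$ around it. Starting from zero, project successively onto these balls in decreasing order of $t$, and finally onto $\mathbb B$. Call the result $\tilde\gamma$.

**Remark 1.** With a constant bandwidth, (3.3) is an undersmoothed second-order estimator of the kind in Robins et al. (2008) and Newey and Robins (2018). Letting the bandwidth depend on the outcome balances bias and variance separately at each depth of the tail. Step 5 is a version of the method of Lepskii (1991), applied to a nested family built from the target rates.

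## 4 Asymptotic Properties

We use the following regularity conditions, none of which depends on the index.

- (R1) $1/M\le f_X\le M$.
- (R2) $1/M\le\pi(X)\le1-1/M$ and $\Pr(\mathcal C\mid X)\ge1/M$.
- (R3) $\beta^*,\gamma^*\in\mathbb B$.
- (R4) Given $X$ and $\mathcal C$, each $Y_d$ has a density, which lies in $[1/M,M]$ within distance $1/M$ of $Z_d^\top\beta^*$.

Conditions (R1)–(R3) provide full rank, overlap and a compact parameter space. Condition (R4) identifies the quantile. We do not require any outcome distribution to be smooth in the covariates.

Let $\mathcal P(\lambda)$ be the class of laws with covariate density $f_X$ that satisfy Assumptions 1 and 2, Model (2.1), and (R1)–(R4). The first theorem gives the benchmark for a known index.

**Theorem 1 (Minimax rate).** *For every index $\lambda$, there are $c,C>0$ such that, for all large $n$,*

$$c\,n^{-\rho(\lambda)}\le\inf_{\hat\gamma_1}\sup_{P\in\mathcal P(\lambda)}\{E_P(\hat\gamma_1-\gamma_1^*)^2\}^{1/2}\le C\,n^{-\rho(\lambda)} .$$

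*Steps 1–3 attain the upper bound. The rate is $n^{-1/2}$ if and only if $a\ge2$ and $p\ge m/2$.*

The first three terms of (3.1) come from familiar mechanisms. The second is the exponent of Robins et al. (2008, 2009) when the outcome regression has no smoothness. The third is an elementary truncation trade-off, which for $a=k$ is the heavy-tailed mean exponent (Devroye et al., 2016). The fourth couples the tails with the smoothness, and it is responsible for the failures of adaptation below.

Let $\Lambda$ be any set of indices. A function $e:\Lambda\to[0,\infty)$ is *attainable* if one sequence of estimators satisfies

$$\sup_{P\in\mathcal P(\lambda)}P\big(|\hat\gamma_1-\gamma_1^*|>n^{-e(\lambda)+\eta}\big)\to0\qquad\text{for all }\lambda\in\Lambda\text{ and }\eta>0 .$$

We say that $\Lambda$ *admits adaptation* if $\rho$ is attainable on $\Lambda$.

**Theorem 2 (All attainable rates).** *A function $e$ is attainable on $\Lambda$ if and only if*

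$$\min\{e(\lambda),e(\lambda')\}\le\rho\big(k,\ \max(a,a'),\ p'\big) \tag{4.1}$$

*for all $\lambda=(k,a,p)$ and $\lambda'=(k',a',p')$ in $\Lambda$, including $\lambda=\lambda'$. If (4.1) holds, then Steps 4–5 give, for all large $n$,*

$$\sup_{\lambda\in\Lambda}\ \sup_{P\in\mathcal P(\lambda)}P\big(\|\tilde\gamma-\gamma^*\|>Cn^{-e(\lambda)}\log^2n\big)\le C/\log n,$$

*where $C$ depends only on $\alpha$, $m$ and $M$.*

The right side of (4.1) takes the complier tail from one class and the smoothness from the other. It can therefore be smaller than both minimax exponents. The non-complier tail enters through the better of the two values, because the tail of the observed outcome can be checked from the data.

**Theorem 3 (The four-thirds threshold).** *Let $a_0\ge0$. The set of all indices with $a\ge a_0$ admits adaptation if and only if $a_0\ge4/3$. If $a_0<4/3$, adaptation already fails on a set of two indices, both with $a=a_0$.*

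When non-compliers are left unrestricted, $\rho(k,0,p)=(1-1/k)\rho_0(p)$, and Theorem 2 takes a simple form.

**Corollary 1.** *(a) A set of indices with $a=0$ admits adaptation if and only if it contains no pair with $k<k'$ and $\rho_0(p)>\rho_0(p')$.*

*(b) Let $k_0>1$ and $s\ge0$. On $\{(k,0,p):k\ge k_0,\ p>0\}$, the function $s\rho$ is attainable if and only if $s\le1-1/k_0$.*

**Remark 2.** The conflict requires the failure of Condition (C5)(a) of WTH. If $a=k$ for every index, then $\rho=\min\{\rho_0(p),1-1/k\}$, which satisfies (4.1). The tail exponents also do not affect our bound for the quantile effect: Step 1 attains $n^{-\rho_0(p)}$ for all $k$ and $a$.

**Remark 3.** The laws used in the lower bounds have one-sided noncompliance, a complier proportion of one half, and complier outcomes independent of the covariates. The loss is thus not caused by a weak instrument or by a complicated complier model.

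## 5 A Numerical Illustration

Take $m=6$. Let $\lambda=(2,a,3)$ describe a smooth propensity score with finite complier variance. Let $\lambda'=(10,a,1)$ describe a Lipschitz propensity score with light complier tails. The table evaluates the exponents in Theorems 1 and 2.

| $a$ | $\rho(\lambda)$ | $\rho(\lambda')$ | Largest exponent attainable on both classes |
|---|---|---|---|
| $0$ | 0.250 | 0.225 | 0.125 |
| $1/2$ | 0.286 | 0.235 | 0.160 |
| $1$ | 0.333 | 0.247 | 0.222 |
| $4/3$ | 0.375 | 0.250 | 0.250 |
| $2$ | 0.500 | 0.250 | 0.250 |

In the first row, either class alone permits a rate close to $n^{-1/4}$. Knowing only that one of them contains the truth permits no better than $n^{-1/8}$.

## 6 Discussion

We have described all polynomial rates at which the CRESTE can be estimated over the classes $\mathcal P(k,a,p)$. If non-complier outcomes have $4/3$ moments, the truncation level and bandwidth can be chosen from the data at a logarithmic cost. Below this threshold, no selection rule and no other estimator is optimal on every class.

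The results have several limits. The upper bounds use the covariate density and the constant $M$. The lower bounds remain valid for an unknown density but may then not be sharp, so the threshold is proved only for a known density. The moment condition (B2) is unconditional, and the lower bound uses this. We have not optimized the factor $\log^2n$, and we have not studied confidence intervals or smoothness assumptions on the non-complier outcome law.

## Appendix A. Propositions

Except in Lemma 2 and its proof, $c$ and $C$ denote positive constants depending only on $\alpha$, $m$ and $M$. For a random vector $R$, write $\|R\|_2=(E\|R\|^2)^{1/2}$. In Propositions 1–3, $P$ belongs to one of the classes $\mathcal P(\lambda)$. The first proposition is a form of the identity of Abadie (2003).

**Proposition 1.** *Equation (3.2) holds for every bounded $h$.*

*Proof.* Given $X$, the conditional mean of $(2D-1)(V-\pi)h$ is

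$$\pi(1-\pi)\big[E\{(2D-1)h\mid X,V=1\}-E\{(2D-1)h\mid X,V=0\}\big].$$

By Assumption 1, non-compliers contribute equally to the two terms. A complier contributes $h(Y_1,Z_1)$ to the first and $-h(Y_0,Z_0)$ to the second. ∎

**Proposition 2.** *Let $J=L(ZZ^\top)$ and $G(\beta)=L[Z\{I(Y\le Z^\top\beta)-\alpha\}]$. The smallest eigenvalue of $J$ is at least $c$, and*

$$L\{Zg(Y,Z;\gamma,\beta^*)\}=J(\gamma-\gamma^*).$$

*There are $\eta_0>0$ and $q\in(0,1)$, depending only on $m$ and $M$, such that $\|\beta-\eta_0G(\beta)-\beta^*\|\le q\|\beta-\beta^*\|$ for all $\beta\in\mathbb B$.*

*Proof.* We have $w\ge1/(2M^2)$ by (R2), and $E\sum_d(Z_d^\top b)^2\ge c\|b\|^2$ for all $b$ by (R1). This bounds the eigenvalue. The identity follows from (2.1) and $S_\alpha=Q_\alpha-\alpha^{-1}E(Q_\alpha-Y)_+$.

Let $F$ be the distribution function of $Y_d$ given $X$ and $\mathcal C$, and let $t=Z_d^\top(\beta-\beta^*)$. Then $|t|\le 2M\sqrt{m+2}$, and (R4) gives

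$$t\{F(Z_d^\top\beta)-\alpha\}\ge |t|\min(|t|,1/M)/M\ge ct^2,\qquad |F(Z_d^\top\beta)-\alpha|\le M|t|.$$

Hence $G(\beta)^\top(\beta-\beta^*)\ge c\|\beta-\beta^*\|^2$ and $\|G(\beta)\|\le C\|\beta-\beta^*\|$, where we may take $C>c$. Expanding the square proves the last claim with $\eta_0=c/C^2$ and $q^2=1-c^2/C^2$. ∎

**Proposition 3.** *Suppose that $0<p\le m/2$ and that (B3) holds with some exponent at least $p$. If $h$ is bounded and $\sigma(y)$ takes finitely many dyadic values, then*

$$\|\hat L(h)-L(h)\|_2\le C\left[E\{|h|\sigma(Y)^p\}+\frac{(Eh^2)^{1/2}}{N^{1/2}}+\frac{[E\{h^2\sigma(Y)^{-m}\}]^{1/2}}{N}\right].$$

*Proof.* Rescaling an orthonormal polynomial basis shows that $|K_\sigma(x,x')|\le C\sigma^{-m}$, and the kernel vanishes unless $x$ and $x'$ share a cube. By Taylor's theorem, $\pi$ is within $C\sigma^p$ of a polynomial of degree at most $m$ on each cube. Since $E\hat\pi_\sigma=\Pi_\sigma\pi$, it follows that

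$$|E\hat\pi_\sigma(x)-\pi(x)|\le C\sigma^p,\qquad E\hat\pi_\sigma(x)^2\le C(1+\sigma^{-m}/N).$$

Let $\bar L$ be the conditional mean of $\hat L(h)$ given the primed subsample. These bounds and (3.2) give

$$|E\bar L-L(h)|\le CE\{|h|\sigma(Y)^p\},\qquad E\{\hat L(h)-\bar L\}^2\le C\left[\frac{Eh^2}{N}+\frac{E\{h^2\sigma(Y)^{-m}\}}{N^2}\right].$$

It remains to bound the variance of $\bar L$. Up to an additive constant,

$$\bar L=-\frac1N\sum_{i}\frac{V_i'\,r(X_i')}{f_X(X_i')},\qquad r(x')=E\{(2D-1)\,h\,K_{\sigma(Y)}(X,x')\}.$$

For $u\in L^2(dx)$, the function $\sup_\sigma|\Pi_\sigma u|$ is at most $C$ times the dyadic maximal function of $|u|$. The Cauchy–Schwarz inequality and Doob's $L^2$ maximal inequality therefore give

$$\Big|\int ru\,dx\Big|\le E\Big\{|h|\sup_\sigma|\Pi_\sigma u(X)|\Big\}\le C(Eh^2)^{1/2}\Big(\int u^2dx\Big)^{1/2}.$$

Thus $\int r^2dx\le CEh^2$, and $\operatorname{var}(\bar L)\le CEh^2/N$. ∎

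**Proposition 4.** *The function $\rho$ is continuous and is nondecreasing in $a$. It is unchanged if $p$ is replaced by $\min(p,m/2)$ or $a$ by $\min(a,2)$. For $a\le k$, the fourth term of (3.1) is strictly smaller than the other three if and only if*

$$a(1-\theta)<1\qquad\text{and}\qquad\theta<\frac{k-a}{4k-3a}. \tag{A.1}$$

*Proof.* Continuity and monotonicity follow from (3.1). For $a\le k$, call its four terms $\rho_1,\dots,\rho_4$. Cross-multiplication gives

$$\rho_3<\rho_1\iff a<2,\qquad \rho_4<\rho_2\iff a(1-\theta)<1,\qquad \rho_4<\rho_3\iff\theta<\frac{k-a}{4k-3a}.$$

The last ratio is at most $1/4$. Hence $\rho=\min(\rho_1,\rho_3)$ when $\theta\ge1/4$, that is, when $p\ge m/2$. Since $\theta<1/2$, we have $\rho=\min(\rho_1,\rho_2)$ when $2\le a\le k$. With the convention for $a>k$, this proves both invariances. Finally, $a(1-\theta)<1$ implies $a<2$, so (A.1) also gives $\rho_4<\rho_1$. ∎

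## Appendix B. Proof of Theorems 1–3 and Corollary 1

The proofs rest on two lemmas, which are proved in Appendix C. Let $W(a)=E\min\{\max(1,|Y|)^a,n\}$. On $\mathcal P(k,a,p)$, conditions (B1) and (B2) give $W(a)\le3M$.

**Lemma 1.** *Let $k>1$, $a\ge0$ and $p>0$ be tuning values. Suppose that $P\in\mathcal P(k^*,a^*,p^*)$ with $k^*\ge k$ and $p^*\ge p$. For all $n$ above an absolute constant,*

$$\|\hat\beta-\beta^*\|_2\le Cn^{-\rho_0(p)},\qquad\|\hat\gamma_{k,a,p}-\gamma^*\|_2\le C\,W(a)\,n^{-\rho(k,a,p)}.$$

**Lemma 2.** *For any indices $\lambda=(k,a,p)$ and $\lambda'=(k',a',p')$, there is $c>0$ such that, for all large $n$ and every estimator,*

$$\sup_{P\in\mathcal P(\lambda)\cup\mathcal P(\lambda')}P\big\{|\hat\gamma_1-\gamma_1^*|\ge c\,n^{-\rho(k,\max(a,a'),p')}\big\}\ge1/4 .$$

### B.1 Proof of Theorem 1

Lemma 1 gives the upper bound, and Lemma 2 with $\lambda'=\lambda$ gives the lower bound. The comparisons in the proof of Proposition 4 show that $\rho=1/2$ exactly when $a\ge2$ and $\theta\ge1/4$. ∎

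### B.2 Proof of Theorem 2

If (4.1) fails for some pair, then attainability, applied with a small enough $\eta$, contradicts Lemma 2.

Now assume (4.1). Taking $\lambda=\lambda'$ shows that $e\le1/2$. For $\lambda,\lambda'\in\Lambda_t$, Proposition 4 and (4.1) give

$$\rho(k,\hat a,p')\ge\rho(k,\max(a,a'),p')\ge t .$$

The left side is at most $\min\{1-1/k,\rho_0(p')\}$. Hence $k_t>1$ and $p_t>0$, and Step 5 is well defined. Letting $k\downarrow k_t$ and $p'\downarrow p_t$ along separate sequences in $\Lambda_t$ yields

$$\rho(k_t,\hat a,p_t)\ge t. \tag{B.1}$$

Fix $\lambda=(k,a,p)\in\Lambda$ and $P\in\mathcal P(\lambda)$. By Markov's inequality, $\hat a\ge\min(a,2)$ with probability at least $1-3M/\log n$.

We also have $W(\hat a)\le2\log n$ with probability at least $1-2/\log n$. This is immediate if $W(2)\le2\log n$. Otherwise choose $a_1$ with $W(a_1)=2\log n$. If $W(\hat a)>2\log n$, then $\hat a>a_1$ and $\hat W(a_1)\le\log n$. The summands of $\hat W(a_1)$ lie in $[0,n]$, so its variance is at most $2\log n$. Chebyshev's inequality gives the stated bound.

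Condition on a first sample for which both events hold. For each grid point $t\le e(\lambda)$ we have $\lambda\in\Lambda_t$, so $k\ge k_t$ and $p\ge p_t$. Lemma 1 and (B.1) imply

$$P(\gamma^*\notin\mathbb B_t)\le C/\log^2n .$$

There are at most $\log n$ grid points. With probability at least $1-C/\log n$, all these balls therefore contain $\gamma^*$.

Let $t_*$ be the largest grid point not exceeding $e(\lambda)$. After the projection onto $\mathbb B_{t_*}$, the error is at most $2n^{-t_*}\log^2n\le6n^{-e(\lambda)}\log^2n$. Every later projection is onto a convex set containing $\gamma^*$, and cannot increase the error. If there is no such grid point, then $n^{-e(\lambda)}\ge1/3$, and the bound $\|\tilde\gamma-\gamma^*\|\le2M$ suffices. ∎

### B.3 Proof of Theorem 3

Suppose that $a_0\ge4/3$. The second inequality of (A.1) requires $\theta<1/4$, and the first then requires $a<4/3$. So for $4/3\le a\le k$,

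$$\rho(k,a,p)=\min\{\rho_0(p),\,(k-1)/(2k-a)\}.$$

For two indices in the family, let $\bar a=\min\{k,\max(a,a')\}$, which is at least $a$. Then

$$\rho(k,\max(a,a'),p')=\min\Big\{\rho_0(p'),\,\frac{k-1}{2k-\bar a}\Big\}\ge\min\{\rho(\lambda'),\rho(\lambda)\},$$

and Theorem 2 shows that $\rho$ is attainable.

Suppose that $a_0<4/3$. Choose $p'$ so that its value of $\theta$ satisfies $\theta<1/4$ and $a_0(1-\theta)<1$. Since $(k-a_0)/(4k-3a_0)\to1/4$ as $k\to\infty$, we can choose $k>\max(1,a_0)$ for which (A.1) holds. Near $(k,p')$, the exponent $\rho(\cdot,a_0,\cdot)$ equals the fourth term of (3.1). That term is strictly increasing in $k$ because $a_0(1-\theta)<1$, and strictly increasing in $\theta$ because $k>a_0$. For $k'$ slightly above $k$ and $p$ slightly above $p'$, we obtain

$$\min\{\rho(k,a_0,p),\,\rho(k',a_0,p')\}>\rho(k,a_0,p').$$

Thus $e=\rho$ violates (4.1) on this pair. ∎

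### B.4 Proof of Corollary 1

(a) The right side of (4.1) is $(1-1/k)\rho_0(p')$. It is smaller than $\rho(\lambda')$ exactly when $k<k'$, and smaller than $\rho(\lambda)$ exactly when $\rho_0(p')<\rho_0(p)$.

(b) If $s\le1-1/k_0$, then $s\rho(\lambda')\le(1-1/k)\rho_0(p')$ for every pair, so (4.1) holds. Conversely, take $\lambda=(k_0,0,m/2)$, and take $p'$ so small that $\rho_0(p')\le\rho(\lambda)$. Then (4.1) reads $s(1-1/k')\le1-1/k_0$. Let $k'\to\infty$. ∎

## Appendix C. Proof of Lemmas 1–2

### C.1 Proof of Lemma 1

After the replacements in Section 3.2, we have $p\le m/2$, $a\le k$ and $\rho_0=2\theta$. These replacements do not increase $W(a)$. By Jensen's inequality, (B1) holds with the tuning value $k$.

*The quantile step.* In iteration $i$, the bandwidth satisfies $\sigma^p\le N_i^{-2\theta}$ and $\sigma^{-m/2}/N_i\le2^{m/2}N_i^{-2\theta}$. Projection onto $\mathbb B$ does not increase the distance to $\beta^*$. Propositions 2 and 3, applied conditionally on the earlier iterations, give

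$$\|\beta^{(i)}-\beta^*\|_2\le q\|\beta^{(i-1)}-\beta^*\|_2+CN_i^{-2\theta}.$$

For large $n$ we have $N_i\ge n/\{16(H+1-i)^2\}$. As $2\theta\le1/2$,

$$\|\hat\beta-\beta^*\|_2\le Mq^H+Cn^{-2\theta}\sum_{j\ge1}jq^{j-1}\le Cn^{-2\theta}.$$

*The weighted averages in Step 2.* Recall that $\varepsilon=\max(n^{-\rho_0},T^{1-k})$. For $1\le u\le T$,

$$n^{-1/2}u^{1-a/2}\le\varepsilon,\qquad n^{-2\theta}u^{1-a+a\theta}\le\varepsilon. \tag{C.1}$$

Indeed, each left side is monotone in $u$. It is at most $n^{-\rho_0}$ at $u=1$, and at most $T^{1-k}$ at $u=T$ by the definition of $\tau$.

Write $U=U(Y)$. Since $a\tau\le1$, we have $U^a\le n$, and so $EU^a\le W(a)$. The choice of bandwidth and (C.1) give

$$E\{U\sigma(Y)^p\}\le\varepsilon W(a),\qquad EU^2/n\le\varepsilon^2W(a).$$

By maximality, $\sigma(Y)^{-m}\le1+2^m(\varepsilon U^{a-1})^{-m/p}$. Using $m/p=1/\theta-2$ and (C.1),

$$\frac{E\{U^2\sigma(Y)^{-m}\}}{n^2}\le\frac{EU^2}{n^2}+2^m\varepsilon^2E\left\{U^a\left(\frac{n^{-2\theta}U^{1-a+a\theta}}{\varepsilon}\right)^{1/\theta}\right\}\le C\varepsilon^2W(a).$$

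Since $W(a)\ge1$, Proposition 3 now shows that

$$\|\hat L(h)-L(h)\|_2\le C\varepsilon W(a)\qquad\text{whenever }|h|\le CU. \tag{C.2}$$

*The expected shortfall step.* Let $h_\beta=Z\{Z^\top\beta-\max(Y,-T)\}_+$. The vector whose norm is minimized in Step 3 is

$$\hat\Psi(\gamma)=\hat L(ZZ^\top)(\gamma-\hat\beta)+\alpha^{-1}\hat L(h_{\hat\beta}).$$

Conditionally on $\hat\beta$, (C.2) applies to each coordinate of $ZZ^\top$ and of $h_{\hat\beta}$. The map $\beta\mapsto L(h_\beta)$ is Lipschitz. Removing the truncation changes $L(h_{\beta^*})$ by at most $CT^{1-k}$, by (B1) and the inequality $(-y-T)_+\le|y|^kT^{1-k}$. Hence, by Proposition 2, the quantity

$$R=\sup_{\gamma\in\mathbb B}\|\hat\Psi(\gamma)-J(\gamma-\gamma^*)\|$$

satisfies $\|R\|_2\le C\varepsilon W(a)$. Finally,

$$c\|\hat\gamma_{k,a,p}-\gamma^*\|\le R+\|\hat\Psi(\hat\gamma_{k,a,p})\|\le R+\|\hat\Psi(\gamma^*)\|\le2R .$$

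This proves the lemma. ∎

### C.2 Proof of Lemma 2

We compare two mixtures of laws, as in Robins et al. (2009). The use of exactly matching laws at isolated design points follows Shen et al. (2020). Here the perturbations are placed on a sparse random set of cubes, which hides the roughness of the propensity score even from a comparison with a constant one. Constants may depend on $\lambda$ and $\lambda'$.

Let $\bar a=\max(a,a')$, and suppose first that $\bar a\le k$. Let $\theta$ and $\tau$ be computed from $(k,\bar a,p')$.

*A family of laws.* Let $f$ be the uniform density on $[-\alpha,1-\alpha]$. For $T\ge1$, let $\phi_0$ and $\phi_1$ be the uniform densities on $[-\alpha,-\alpha/2]$ and $[-2T,-T]$. For $0\le s\le\alpha/4$, put

$$f_s=f+s(\phi_1-\phi_0).$$

Each $f_s$ is a density with $\alpha$th quantile zero, and it equals one on $(-\alpha/2,1-\alpha)$.

Define $P(\pi,A,s)$ as follows. Independently of $X$, a subject is a complier or a never-taker, each with probability one half. For compliers, $Y_1$ has density $f$ and $Y_0$ has density $f_s$. For never-takers, the outcome has density $f_{A(X)}$. Given $X$, the instrument is drawn independently with propensity score $\pi$. Model (2.1) holds with $\beta^*=0$ and

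$$\gamma_1^*=\frac{s}{\alpha}\Big(\frac{3T}2-\frac{3\alpha}4\Big)\ge\frac{sT}{2}. \tag{C.3}$$

Given $X=x$, the densities of the observation on $(V,D)=(1,1)$, $(1,0)$ and $(0,0)$ are

$$\tfrac12\pi f,\qquad \tfrac12\pi f_{A},\qquad(1-\pi)f_{(A+s)/2}. \tag{C.4}$$

They are affine in the three numbers $\pi$, $\pi A$ and $(1-\pi)(A+s)$.

*The parameters.* For a small constant $c_1>0$, we use two choices:

$$\begin{aligned}
&\text{(i)} && T=1, && \mu=c_1, && \delta=c_1n^{-\rho_0(p')};\\
&\text{(ii)} && T=n^\tau, && \mu=c_1T^{-\bar a}, && \delta=c_1T^{\bar a-k}.
\end{aligned}$$

By the definitions of $\rho_0$ and $\tau$, both satisfy

$$\mu T^{\bar a}\le c_1,\qquad \mu\delta T^k\le c_1,\qquad\min\{n\mu\delta^2,\ n^2\mu\delta^{1/\theta}\}\le c_1. \tag{C.5}$$

*The two priors.* Fix a smooth function $\psi:\mathbb R^m\to[0,1]$ that equals one on $[-1/2,1/2]^m$ and vanishes outside $(-1,1)^m$. Partition $[0,1]^m$ into cubes of side $\sigma$ with centers $x_j$, and let $j(x)$ be the cube containing $x$. Let the $\xi_j$ be independent Bernoulli variables with mean $\mu$, and set

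$$\zeta(x)=\sum_j(\xi_j-\mu)\,\psi\{(x-x_j)/\sigma\}.$$

At most $2^m$ terms are nonzero at any point. Thus $|\zeta|\le2^m$ and $E\zeta(x)^2\le2^m\mu$. Also, $\zeta$ satisfies the bounds in (B3) with exponent $p'$ and constant $C_0\sigma^{-p'}$, for a constant $C_0$. Choose $1/\sigma=\lfloor(C_0\delta)^{-1/p'}\rfloor$. For small $c_1$, this gives $C_0\delta\le\sigma^{p'}\le2^{p'}C_0\delta$.

Put $b=\alpha/8$, $\Delta=4b\delta\mu(1-\mu)$ and $A_\xi(x)=b\{\mu+\xi_{j(x)}\}$. Define

$$P^0_\xi=P\big(\tfrac12-\delta\zeta,\ A_\xi+\Delta/2,\ 0\big),\qquad P^1_\xi=P\big(\tfrac12,\ A_\xi,\ \Delta\big).$$

Under $P^0_\xi$, complier outcomes are bounded by one and the propensity score oscillates. Under $P^1_\xi$, the propensity score is constant and the compliers have mass $\Delta$ on $[-2T,-T]$.

*Membership in the classes.* For small $c_1$, all mixing weights lie in $[0,\alpha/4]$, both propensity scores lie in $[1/4,3/4]$, and (R1)–(R4) hold. The law $P^0_\xi$ satisfies (B1) with every exponent and (B3) with exponent $p'$. The law $P^1_\xi$ satisfies (B3) with every exponent. By (C.5), its complier $k$th moments are at most $1+\Delta(2T)^k\le2$.

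By Markov's inequality, the event $\mathcal G=\{\int\xi_{j(x)}f_X(x)\,dx\le10\mu\}$ has prior probability at least $9/10$. On $\mathcal G$, under either law, the left side of (B2) is at most $1+12\mu(2T)^{\bar a}\le2$ for every exponent up to $\bar a$. Therefore $P^0_\xi\in\mathcal P(\lambda')$ and $P^1_\xi\in\mathcal P(\lambda)$ on $\mathcal G$.

*A single observation has the same law under both priors.* Since $\psi\{(x-x_{j(x)})/\sigma\}=1$,

$$\operatorname{cov}\{\tfrac12-\delta\zeta(x),\,A_\xi(x)\}=-b\delta\mu(1-\mu)=-\Delta/4 .$$

Also $EA_\xi(x)=2b\mu$. Under both priors, and at every $x$, it follows that

$$E\pi=\tfrac12,\qquad E(\pi A)=b\mu,\qquad E\{(1-\pi)(A+s)\}=b\mu+\Delta/2 .$$

By (C.4), the prior averages of the two conditional laws given $X=x$ coincide.

*The distance between the mixtures.* Let $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex, subadditive over products, and at most the $\chi^2$ divergence. Its square root is a metric that bounds the total variation distance.

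Fix $x$ and $\xi$. Replacing the propensity score of $P^0_\xi$ by $1/2$ changes only the law of $V$, at a $\chi^2$ divergence of $4\delta^2\zeta(x)^2$. The remaining changes in (C.4) replace some $f_s$ by $f_{s'}$, where $|s-s'|\le\Delta/2$ and $s,s'\in[b\mu/2,\alpha/4]$. The $\chi^2$ divergence of such a change is

$$(s-s')^2\Big(\frac1s+\frac1{\alpha/2-s}\Big)\le C\mu\delta^2 .$$

Using the triangle inequality and averaging over $\xi$, we obtain

$$E_\xi\,d_H^2\{P^0_\xi(\cdot\mid x),P^1_\xi(\cdot\mid x)\}\le C\mu\delta^2 . \tag{C.6}$$

Let $\bar P^r=E_\xi(P^r_\xi)^{\otimes n}$ for $r=0,1$. The covariates have the same law under both mixtures and are independent of $\xi$, so we condition on them. Call an observation *isolated* if no other covariate value lies within distance $2\sigma$ of its own in the maximum norm. An isolated observation depends only on variables $\xi_j$ that affect no other observation. It is therefore independent of the rest of the sample, and it has the same law under both mixtures. Such observations contribute nothing to $d_H^2$.

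By convexity, subadditivity and (C.6), each remaining observation contributes at most $C\mu\delta^2$. The probability that a given observation is not isolated is at most $\min\{1,nM(4\sigma)^m\}$. Since $\sigma^m\le C\delta^{1/\theta-2}$, (C.5) gives

$$d_H^2(\bar P^0,\bar P^1)\le C\min\{n\mu\delta^2,\ n^2\mu\delta^{1/\theta}\}\le Cc_1,$$

where $C$ does not depend on $c_1$. Choose $c_1$ so that the total variation distance is at most $3/10$.

*Conclusion.* By (C.3), the CRESTE is zero under every $P^0_\xi$ and has a common value $\Gamma\ge\Delta T/2$ under every $P^1_\xi$. For any estimator,

$$\bar P^0(\hat\gamma_1\ge\Gamma/2)+\bar P^1(\hat\gamma_1<\Gamma/2)\ge7/10 .$$

The complement of $\mathcal G$ contributes at most $1/10$ to each term. Hence some law in $\mathcal P(\lambda)\cup\mathcal P(\lambda')$ has $|\hat\gamma_1-\gamma_1^*|\ge\Gamma/2$ with probability at least $1/4$. Choice (i) gives $\Gamma\ge cn^{-\rho_0(p')}$, and choice (ii) gives $\Gamma\ge cn^{-(k-1)\tau}$. Taking the larger proves the lemma when $\bar a\le k$, and in particular when $\lambda=\lambda'$.

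If $\bar a>k$, then

$$\rho(k,\bar a,p')=\min\{\rho_0(p'),\,1-1/k\}\ge\min\{\rho(\lambda'),\rho(\lambda)\}.$$

The claim then follows from the case already proved, applied to $(\lambda,\lambda)$ and to $(\lambda',\lambda')$. ∎
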